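# Fourier moments and sharp sample bounds in streaming regression with discrete rows

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-state learner reads linear measurements of an unknown unit vector in $\mathbb R^d$. The row entries are independent and centered, with unit variance and bounded fourth moments. They need not have densities. Suppose that labels are truncated to $O(\log d)$ binary places, that memory is $o(d^2/\log d)$ bits, and that $d^{-O(1)}\le\epsilon\le1/10$. We show that angular accuracy $\epsilon$, with any fixed positive probability under the uniform prior, requires $(2-o(1))d\log(1/\epsilon)$ rows. A Kaczmarz iteration attains this as $\epsilon\to0$, and for random signs the bound fails with $O(d^2)$ bits.

For a fixed lattice law, such as random signs, the same bound holds with exact labels and $o(d^2/\log^3d)$ bits, provided the success guarantee holds for every signal. For a fixed law with a nonzero absolutely continuous part, we allow exact labels, any memory $M$, and any $\epsilon\le1/10$. The uniform-prior bound in large dimension is then $(2-\delta)d\log(1/\epsilon)/(1+C_\delta M/d^2)$.

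## 1 Introduction

Let $s$ be an unknown unit vector in $\mathbb R^d$, measured by independent random rows $X_j$ through the labels $Y_j=\langle X_j,s\rangle$. A learner that stores the whole system needs $O(d)$ rows. A learner that keeps only its current estimate can run the Kaczmarz iteration [5, 13], which reaches accuracy $\epsilon$ after about $2d\log(1/\epsilon)$ rows. We ask whether an intermediate amount of memory helps when the rows are discrete. Random signs offer two advantages that Gaussian rows do not: a row can be stored exactly in $d$ bits, and the labels have arithmetic structure.

For polynomially small $\epsilon$, in the models stated below, we show that neither advantage improves the leading constant until memory is within logarithmic factors of $d^2$. Throughout, the rows are independent copies of $X=(\xi_1,\dots,\xi_d)$, whose entries are independent and satisfy

$$\mathbb E\xi_j=0,\qquad \mathbb E\xi_j^2=1,\qquad \mathbb E\xi_j^4\le K. \tag{1}$$

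Logarithms are natural unless a base is shown, and $\sigma_d$ is uniform probability on the unit sphere.

### Related memory–sample bounds

Raz [10] and Garg, Raz, and Tal [4] proved quadratic-memory lower bounds for finite learning problems such as parities. Sharan, Sidford, and Valiant [12] carried the branching-program method to regression. For Gaussian rows, slightly noisy labels, and $d^2/4$ bits, they obtained $\Omega(d\log\log(1/\epsilon))$ samples in a range of very small $\epsilon$. Dagan, Kur, and Shamir [1] proved quadratic space bounds for other linear prediction tasks. Pensia et al. [9] use higher moments in branching programs to treat continuous testing problems.

The closest results concern exact labels and Gaussian rows. Our starting point is the posterior-replica paper [6, Theorem 1.2], which proves $T=\Omega(d\log(1/\epsilon))$ for $o(d^2)$ bits. The paper [7] allows $Ad^2$ bits, with a constant depending on $A$. The paper [8] gives the explicit bound $2^{-16}d\log_2(1/\epsilon)$ for $o(d^2)$ bits. These proofs use exact Gaussian projection laws or rotation invariance, and neither is available for random signs.

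### Local mass across one block

Partition $\mathbb R$ into the *cells* $[j\eta,(j+1)\eta)$, where $\eta\le d^{-10}$, and put $\ell=\log(1/\eta)$. For a vector $y$, let $Q(y)$ be the product of the cells containing its coordinates.

We treat three classes of entries together. The first is restricted only by (1). In the second, the entries have a common *lattice law*, carried by $x_0+h\mathbb Z$ with $h$ maximal. In the third they have a *continuous component*. This means that, for some $\alpha\in(0,1]$, there are probabilities $\gamma_j$ with

$$\operatorname{Law}(\xi_j)\ge\alpha\gamma_j,\qquad \gamma_j([x-r,x+r])\le Kr^\alpha\quad(x\in\mathbb R,\ r>0). \tag{2}$$

Every law with a nonzero absolutely continuous part satisfies (2) for some $\alpha$ and $K$, as does the Cantor law.

| Setting | Entries | Prior $P$ | Block length $k$ | Moment $q$ | Memory scale $M_0$ |
|---|---|---|---|---|---|
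| I | arbitrary | $\sigma_d$ | $\theta d\log d/\ell$ | $\theta^2d/\ell$ | $d^2\log^2d/\ell^3$ |
| II | lattice | see Section 2.2 | $\theta d/\ell$ | $\theta^2d/\ell$ | $d^2/\ell^3$ |
| III | continuous component | $\sigma_d$ | $\theta d$ | $\theta^2d$ | $d^2$ |

*Table 1: The three settings. The value $k$ is rounded down to an integer, and $q$ to an even integer.*

Constants $c,C$ depend only on $K$, on $\alpha$, and in setting II on the entry law. The parameter $\theta>0$ is small in terms of these, and $C_\theta$ may also depend on $\theta$. The dimension is large in terms of all fixed parameters.

Put

$$G_{z,r}(s)=e^{-|s-z|^2/(2r^2)},\qquad D=d-1-k,\qquad \Omega=\eta^{-6}(d/e)^{d/2}.$$

Let $r_0=d^2\eta$ in setting II and $r_0=0$ otherwise. A measure $\nu\le P$ has *scale $\rho$* if

$$\nu(G_{z,r})\le\Omega\rho^kr^D\qquad(z\in\mathbb R^d,\ r>r_0). \tag{3}$$

A row is *regular* if $|X|\le d^2$. In setting III we mark each entry independently with probability $\alpha$. A marked entry is drawn from $\gamma_j$, and an unmarked one from the remainder of its law. There a regular row must also have at least $\alpha d/2$ marks. In every setting, a row is irregular with probability at most $2d^{-3}$.

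**Theorem 1.1 (Block bound).** *Let $\nu_1,\dots,\nu_N\le P$ have scale $\rho$, where $d^3\sqrt\eta\le\rho\le1$. Put $\Gamma=(\log N+d\ell)/M_0$, and in settings I and II assume $\Gamma\le\theta^4$. Let $A$ consist of $k$ independent rows. Let $p_w(A,Q)\ge0$ be Borel weights with $\sum_wp_w\le1$. Then*

$$\nu(ds)=\mathbb E\Big[\mathbf 1_{\{\text{all rows regular}\}}\sum_wp_w\big(A,Q(As)\big)\,\nu_w(ds)\Big]$$

*has scale*

$$\rho\exp\Big(\frac{k}{2d}\,(1+C\theta+C_\theta\Gamma)\Big).$$

### Streaming consequences

A learner reads at most $T$ samples, once and in order, and retains at most $M$ bits between samples. It *succeeds* if its output is within angle $\epsilon$ of the signal. Definition 2.1 gives the model.

**Theorem 1.2 (Arbitrary entries).** *For every $K$ and $0<\delta<1$ there is $c>0$ such that the following holds for large $d$. Let the entries satisfy (1), and let $0<\epsilon\le1/10$. Suppose the learner receives $(X_j,\lfloor2^\Lambda Y_j\rfloor)$ for an integer $\Lambda$ with $\log_2(d/\epsilon)\le\Lambda\le d^{1/5}$. If*

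$$M\le c\,d^2\log^2d/\Lambda^3$$

*and the success probability under $\sigma_d$ is at least $\delta$, then*

$$T\ge(2-\delta)\,d\log(1/\epsilon). \tag{4}$$

**Theorem 1.3 (Exact labels).** *Fix $0<\delta<1$. Let the entries satisfy (1), let $0<\epsilon\le1/10$, and give the learner exact labels. The following hold for large $d$, with $c,C$ allowed to depend also on $\delta$.*

*(i) Suppose the entries have a fixed common lattice law, $\log(d/\epsilon)\le d^{1/5}$, and $M\le c\,d^2/\log^3(d/\epsilon)$. If the success probability is at least $\delta$ for every unit signal, then (4) holds.*

*(ii) Suppose the entries satisfy (2). If the success probability under $\sigma_d$ is at least $\delta$, then for every $M$,*

$$T\ge\frac{(2-\delta)\,d\log(1/\epsilon)}{1+CM/d^2}.$$

The Gaussian case of part (ii) contains the sample bounds quoted from [6, 7, 8]. Proposition 6.3 shows that the constant $2$ is optimal in all three statements as $\epsilon\to0$.

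For $\Lambda=O(\log d)$, Theorem 1.2 allows order $d^2/\log d$ bits. This is within one logarithm of the largest possible range. Indeed, $2d$ sign rows and their truncated labels fit in $O(d^2)$ bits. Their matrix has least singular value of order $\sqrt d$ with high probability [11], so least squares has error $O(2^{-\Lambda})$.

We do not close this logarithmic gap. For discrete laws with exact labels, we also do not treat the uniform prior or nonlattice entries.

### Fourier moments and selected tilts

Three features of the proof come from [7]: propagating a local mass bound on future success backward, keeping that bound at every radius, and paying for the choice of state by a high moment. The learner reductions are those of [6]. Our contribution is the block estimate without densities.

We add one row at a time and bound the mass of a label cell by a Fourier integral, in the manner of Esseen [3]. A high moment of the Fourier transform is expanded over independent copies, as in [12, Lemma 12]. The expansion is tractable for a sub-Gaussian measure, but a success measure need not be one.

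Duality reduces the problem to finding a single sub-Gaussian probability on each set of non-negligible mass. We obtain it by maximizing over exponential or Gaussian tilts; compare the tilt decompositions of Eldan [2]. Low frequencies then contribute the Gaussian constant. At higher frequencies, a tilt at a smaller radius rules out arithmetic resonance. To combine the rows, we stop at the first violation of the mass bound, an idea taken from [10, 4].

Section 2 gives the learner reductions and the priors. Sections 3 and 4 prove the one-row estimate, and Section 5 proves Theorem 1.1. Section 6 derives the sample bounds.

## 2 Finite states and the mass at the endpoint

### 2.1 Finite-state learners

**Definition 2.1.** At each index the learner occupies one of at most $2^M$ states. Its next state and its decision to stop are drawn from a Borel kernel of the present state and sample. The kernel may depend on the index. The learner stops by a deterministic time $T$. Its unit-vector output is drawn from a law determined by the terminal state and stopping index. A shared seed may select the rules in a jointly measurable way. The seed and the initial state are jointly independent of the signal and rows.

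This is the model of [6, Definition 2.1] with a general row law. The completed-measurable rules permitted there have Borel versions by [6, Lemma 2.6].

Once a prior is chosen, we fix a seed whose success probability is at least the average. We also freeze each halted state together with its stopping index. The learner can then read extra ignored rows, and it has at most $N=(T+2)2^M$ states at each index. Write $L=\log(1/\epsilon)$.

**Lemma 2.2 (Preliminary bounds).** *Suppose the success probability under $\sigma_d$ is at least a fixed $\delta>0$, with $\epsilon\le1/10$ and $T\le2dL$. For large $d$, we have $T\ge d/2$ and $dL\le2M$.*

*Proof.* We follow [6, Lemmas 2.9 and 2.10]. A chordal cap of radius $r$ on $S^{n-1}$ has mass at most $r^{n-1}$ [6, Lemma 2.2].

If $T<d/2$, reveal the rows and the projection of the signal on a $\lfloor d/2\rfloor$-dimensional space containing them. The signal is then uniform on a residual sphere, whose radius is at least $1/2$ with probability $1-o(1)$. The success probability is thus at most $o(1)+(4\epsilon)^{d/2-1}=o(1)$, a contradiction.

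Summing cap masses over terminal states gives $\delta\le(T+2)2^M\epsilon^{d-1}$. Since $\log(T+2)\le L+\log(4d)$ and $L\ge2$, the second assertion follows. ∎

### 2.2 Gaussian weights and the two priors

We use two elementary facts. First, the Cauchy–Schwarz inequality gives

$$G_{z,r}(s)\le e\,G_{z',r'}(s')\quad\text{if}\quad |s-s'|+|z-z'|\le r/d,\quad r'\ge(1+1/d)r. \tag{5}$$

Second, let $\mu$ be a measure on the unit sphere and let $D'\ge1$. The supremum of $r^{-D'}\mu(G_{z,r})$ is unchanged if we restrict to

$$|z|\le1,\qquad r\le2. \tag{6}$$

Indeed, projecting $z$ onto the unit ball can only increase the weight. For $r\ge2$ the expression is at most $\mu(G_{0,1})$.

We now define the prior in setting II. Let $v_d$ be the volume of the unit ball, and let $R_0\ge d^2$. Comparison with unit cubes shows that at least $v_dR_0^d/4$ points $n\in\mathbb Z^d$ satisfy $R_0/2\le|n|\le R_0$. The pair $(|n|^2,\sum_jn_j)$ takes at most $R_0^4$ values on them. Hence some class

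$$\mathcal N=\Big\{n\in\mathbb Z^d:\ |n|=R,\ \sum_jn_j=n_0\Big\},\qquad R_0/2\le R\le R_0,$$

has at least $v_dR^d/(4R_0^4)$ points. Let $P$ be uniform on $\mathcal N/R$, and set $\eta=h/R$. Every label lies in $x_0n_0/R+\eta\mathbb Z$. Under this prior, therefore, the cell determines the exact label.

Below, $Z$ is a standard Gaussian vector in $\mathbb R^d$.

**Lemma 2.3 (Prior and terminal mass).** *In each setting, for $r_0<r\le3$,*

$$P(G_{z,r})\le\Omega r^{d-1}. \tag{7}$$

*In setting II, moreover, $G_{z,r}P\le\Omega r^{d-1}\mathcal D_{z,r}$, where $\mathcal D_{z,r}$ is the probability on $R^{-1}\mathbb Z^d$ proportional to $G_{z,r}$. If $\eta\le\epsilon^2d^{-10}$, the restriction of $P$ to any ball of radius $\epsilon$ has scale $e^\theta\epsilon/\sqrt d$.*

*Proof.* We spread $P$ into a measure with a Lebesgue density. For $\sigma_d$, multiply the point by an independent uniform number in $[1,1+r\eta]$. For the lattice prior, add a uniform point of $[0,1/R]^d$. In both cases the point moves by at most $\min(r/d,d\eta)$, and the new density is at most $C\eta^{-4}/(rv_d)$.

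Apply (5) with $r'=(1+1/d)r$, and use $(2\pi)^{d/2}/v_d\le C\sqrt d\,(d/e)^{d/2}$. For a Borel set $E$ with closed $d\eta$-neighborhood $E'$, this gives

$$P(\mathbf 1_EG_{z,r})\le\Omega r^{d-1}\,\mathbb P\{z+r'Z\in E'\}.$$

Taking $E=\mathbb R^d$ proves (7). The same calculation applies to the measure that gives mass $1/|\mathcal N|$ to every point of $R^{-1}\mathbb Z^d$. This proves the second assertion.

If $E$ is a ball of radius $\epsilon$, the last probability is largest when the ball is centered at $z$. The inverse chi-square moments give $\mathbb E|Z|^{-k}\le(d-k-1)^{-k/2}$. By Markov's inequality the probability is at most $(e^\theta\epsilon/(r\sqrt d))^k$. Now use (6). ∎

### 2.3 Parameters

In Sections 3–5 we assume the hypotheses of Theorem 1.1. We put $\alpha=1$ in settings I and II, and define

$$\kappa=\frac{20(\log N+d\ell)}q,\qquad b=\frac{\alpha^2d}{16}.$$

In settings I and II, the assumption $\Gamma\le\theta^4$ forces $\ell^4\le d\log^2d$. In every setting $qk^2\ge\theta^4dM_0/2$. Consequently

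$$k\le\theta d,\qquad \sqrt d\le q\le2\theta k,\qquad \kappa\ge20\ell,\qquad \frac\kappa k\le\frac{40\,\Gamma}{\theta^4}\cdot\frac kd. \tag{8}$$

In particular, $\kappa\le k$ in settings I and II.

## 3 Fourier moments of one row

For a finite measure $\mu$, write $|\mu|$ for its mass and $\widehat\mu(y)=\int e^{i\langle y,u\rangle}\mu(du)$. For a function $F$ of one row and its marks, put

$$\|F\|_q=\big(\mathbb E\,\mathbf 1_{\mathrm{reg}}|F|^q\big)^{1/q}.$$

Let $\phi_j$ be the characteristic function of $\xi_j$. Suppose $\mu$ is the law of $U$ and $p$ is even. For independent copies of $U$, put $\Sigma=U_1-U_2+\dots-U_p$. Then

$$\mathbb E|\widehat\mu(tX)|^p=\mathbb E\prod_j\phi_j(t\Sigma_j). \tag{9}$$

The first lemma produces the constant $2$. It uses nothing about the entries beyond (1).

**Lemma 3.1 (Gaussian decay).** *Let $0\le V\le8d$, and suppose*

$$\mathbb E\,e^{\langle v,U\rangle-\lambda|U|^2/2}\le e^{2|v|^2-\lambda V/2}\qquad(v\in\mathbb R^d,\ 0\le\lambda\le1). \tag{10}$$

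*There is $C_0=C_0(K)\ge1$ such that, for even $p\ge2$ with $pt^2\le1/32$,*

$$\mathbb E|\widehat\mu(tX)|^p\le\exp\big(-pt^2V/2+C_0p^2t^4d\big).$$

*Proof.* With $\xi_j'$ an independent copy of $\xi_j$,

$$|\phi_j(y)|^2=\mathbb E\cos\big(y(\xi_j-\xi_j')\big)\le1-y^2+Ky^4/3\le e^{-y^2}\big(1+Ky^4e^{y^2}\big).$$

Put $W=t\Sigma$. By Cauchy–Schwarz, the square of (9) is at most

$$\mathbb E\,e^{-|W|^2}\cdot\mathbb E\prod_j\big(1+KW_j^4e^{W_j^2}\big).$$

For the first factor, (10) gives

$$\mathbb E\,e^{-\lambda|y\pm U|^2/2}\le e^{-\lambda V/2}\,e^{-(\lambda-4\lambda^2)|y|^2/2}.$$

Integrate out the $p$ copies in turn, starting from $\lambda=2t^2$. Every value of $\lambda$ that occurs is at least $2t^2-16pt^4\ge0$. The first factor is therefore at most $\exp(-pVt^2+8p^2Vt^4)$.

For the second factor, put $\varsigma^2=4pt^2\le1/8$. Taking $\lambda=0$ in (10) gives $\mathbb Ee^{\langle v,W\rangle}\le\mathbb Ee^{\langle v,\varsigma Z\rangle}$. Also $y^4e^{y^2}\le128\varsigma^4e^{y^2/(4\varsigma^2)}$. The function

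$$\prod_j\big(1+128K\varsigma^4e^{y_j^2/(4\varsigma^2)}\big)$$

is a positive mixture of the exponentials $e^{\langle v,y\rangle}$. Its mean at $W$ is thus at most its mean at $\varsigma Z$, which equals $(1+128\sqrt2K\varsigma^4)^d$. Combine the two estimates. ∎

Call $U$ *dominated at $\lambda\ge0$* if

$$\mathbb E\,e^{\langle v,U\rangle-\lambda|U|^2/2}\le(1+\lambda)^{b/2}\,\mathbb E\,e^{\langle v,Z\rangle-\lambda|Z|^2/2}\qquad(v\in\mathbb R^d). \tag{11}$$

The right side is $(1+\lambda)^{-(d-b)/2}e^{|v|^2/(2(1+\lambda))}$. Domination at every $\lambda\le1$ therefore implies (10) with $V=d/4$.

In setting III, let $\widetilde\phi_j$ be the characteristic function of $\gamma_j$. Integrating the small-ball bound (2) gives

$$\mathbb E|\widetilde\phi_j(\tau Z_1)|^2=\iint e^{-\tau^2(x-x')^2/2}\,\gamma_j(dx)\gamma_j(dx')\le2K\tau^{-\alpha}\qquad(\tau>0). \tag{12}$$

**Lemma 3.2 (Power decay).** *In setting III, suppose $U$ is dominated at every $\lambda\ge0$. With $\tau=|t|\sqrt q$,*

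$$\|\widehat\mu(tX)\|_q^q\le\big(C\tau^{-\alpha^2/8}\big)^d.$$

*Proof.* We may assume $\tau\ge1$. Condition on the set $J$ of marked entries, with $|J|\ge\alpha d/2$, and drop the restriction on $|X|$. Take $p=q$ in (9) and put $W=\Sigma/\sqrt q$. It suffices to bound $\mathbb E\prod_{j\in J}\psi_j(\tau W_j)$, where $\psi_j=|\widetilde\phi_j|+1/\tau$.

In $\mathbb Ee^{-\lambda|\Sigma-y|^2/2}$, use (11) to replace the summands by Gaussians one at a time. After $i$ replacements the remaining Gaussian weight has parameter $\lambda/(1+i\lambda)$. The product of the losses telescopes to $(1+q\lambda)^{b/2}$. Taking $\lambda=\tau^4/q$, we find that the density of $W+\tau^{-2}Z$ is at most $(2\tau^4)^{b/2}$ times that of $\sqrt{1+\tau^{-4}}\,Z$.

Since $\int|x|\,d\gamma_j\le1/\alpha$, the function $\log\psi_j$ is $(\tau/\alpha)$-Lipschitz. By Jensen's inequality, replacing $W$ by $W+\tau^{-2}Z$ costs at most $e^{d/\alpha}$. Now (12) bounds the expectation by

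$$e^{d/\alpha}(2\tau^4)^{b/2}\big(C\tau^{-\alpha/2}\big)^{|J|}\le C^d\tau^{\alpha^2d/8-\alpha^2d/4}.\qquad∎$$

## 4 Selected tilts and three frequency ranges

We now pass from sub-Gaussian probabilities to measures that satisfy only a local mass bound. Fix $D'$ with $d-2k\le D'\le d$. The *allowed radii* are $[1/d,1]$ in setting II and $(0,1]$ otherwise.

A finite, compactly supported measure $\mu=G_{0,1}m$ is *admissible* if

$$m(G_{v,r})\le r^{D'}\qquad(v\in\mathbb R^d,\ r\text{ allowed}). \tag{13}$$

In setting II we also require $\mu\le e^{3\theta d}\mathcal D$. Here $\mathcal D$ is the probability proportional to $G_{0,1}$ on a translate of $\varsigma^{-1}\mathbb Z^d$, for some $1\le\varsigma\le3R$. Define the top frequency by $t_1=\pi\varsigma/h$ in setting II and $t_1=3\eta^{-3}$ otherwise.

Taking $r=1$ in (13) gives

$$\int e^{\langle v,u\rangle}\mu(du)\le e^{|v|^2/2}. \tag{14}$$

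This does not make $\mu/|\mu|$ sub-Gaussian, because $|\mu|$ may be exponentially small. The next lemma removes that factor by choosing a tilt.

**Lemma 4.1 (Selection).** *Let $\mu$ be admissible and let $\mu(E)>e^{-3\kappa}$.*

*(i) Suppose $|u|^2\ge j\ge120\kappa$ on $E$. Then $E$ carries a translate of a random vector satisfying (10) with $V=j-120\kappa$.*

*(ii) For every allowed $r_1$, the set $E$ carries a random vector $v_*+r_*U$ with*

$$r_1^{1+4k/b}e^{-6\kappa/b}\le r_*\le r_1.$$

*The vector $U$ is dominated at every $\lambda\ge0$ for which $r_*/\sqrt{1+\lambda}$ is allowed.*

*Proof.* (i) Let $v_0$ maximize $e^{-|v|^2}\int_Ee^{\langle v,u\rangle}d\mu$. By (14) this function is at most $e^{-|v|^2/2}$. The maximum therefore exists, and $|v_0|^2\le6\kappa$.

Draw $u$ from the probability proportional to $\mathbf 1_Ee^{\langle v_0,u\rangle}\mu$, and put $U=u-2v_0$. Maximality gives $\mathbb Ee^{\langle v,U\rangle}\le e^{|v|^2}$. On $E$ we have $|U|^2\ge j-4|v_0|^2-4\langle v_0,U\rangle$. Hence the left side of (10) is at most

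$$\exp\Big(|v+2\lambda v_0|^2-\tfrac\lambda2\big(j-4|v_0|^2\big)\Big)\le\exp\Big(2|v|^2-\tfrac\lambda2\big(j-20|v_0|^2\big)\Big).$$

(ii) Over $v\in\mathbb R^d$ and allowed $r\le r_1$, maximize

$$\Psi(v,r)=r^{b-d}\,m(\mathbf 1_EG_{v,r}).$$

By (13), $\Psi\le r^{b-2k}$, where $2k\le b/2$. Also $\Psi\to0$ uniformly in $r$ as $|v|\to\infty$. Thus a maximizer $(v_*,r_*)$ exists.

The function $G_{0,1}$ is an average over $v$ of $r_1^{-d}G_{v,r_1}$, so the maximum is at least $r_1^be^{-3\kappa}$. Therefore $r_*^{b-2k}\ge r_1^be^{-3\kappa}$, which gives the lower bound on $r_*$.

Draw $v_*+r_*U$ from the probability proportional to $\mathbf 1_EG_{v_*,r_*}m$. Put $r'=r_*/\sqrt{1+\lambda}$. Completing the square writes the left side of (11) as

$$e^{|v|^2/(2(1+\lambda))}\,\frac{m(\mathbf 1_EG_{v',r'})}{m(\mathbf 1_EG_{v_*,r_*})}$$

for a suitable $v'$. By maximality the ratio is at most $(1+\lambda)^{-(d-b)/2}$. ∎

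Put $c_1=1/(32C_0)$.

**Proposition 4.2 (Three ranges).** *Let $\mu$ be admissible.*

*(a) If $\kappa\le k$ and $qt^2\le c_1$, then*

$$\|\widehat\mu(tX)\|_q\le e^{61\kappa t^2+C_0qdt^4}\int e^{-t^2|u|^2/2}\,\mu(du)+9de^{-3\kappa}.$$

*(b) Suppose $\kappa\le k$, $qt^2\ge c_1$, and $|t|\le t_1$. In setting III suppose also that $|t|\le1$. For some $c_2>0$ independent of $\theta$,*

$$\|\widehat\mu(tX)\|_q\le e^{-c_2d/q}|\mu|+e^{-3\kappa}.$$

*(c) In setting III, for every $\kappa$ and $t\ne0$,*

$$\|\widehat\mu(tX)\|_q\le\Big(C\big(e^{-6\kappa/b}|t|\sqrt q\big)^{-\alpha^2/8}\Big)^{d/q}|\mu|+e^{-3\kappa}.$$

*Proof.* By duality there is $F$ with $\|F\|_{q/(q-1)}\le1$ such that

$$g(u)=\operatorname{Re}\mathbb E\big[\mathbf 1_{\mathrm{reg}}Fe^{it\langle X,u\rangle}\big]\quad\text{satisfies}\quad\int g\,d\mu=\|\widehat\mu(tX)\|_q.$$

We have $|g|\le1$, and $\int g\,d\mu'\le\|\widehat{\mu'}(tX)\|_q$ for every probability $\mu'$. Consequently

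$$\{g>\zeta\}\ \text{ carries no probability $\mu'$ with }\ \|\widehat{\mu'}(tX)\|_q\le\zeta. \tag{15}$$

Translating $\mu'$ does not change this norm.

(a) For integers $0\le j<8d$, let $E_j$ be the part of the shell $j\le|u|^2<j+1$ on which

$$g(u)>\exp\big(-t^2(j-120\kappa)/2+C_0qdt^4\big).$$

It is empty if $j<120\kappa$. Otherwise Lemmas 4.1(i) and 3.1, together with (15), give $\mu(E_j)\le e^{-3\kappa}$.

Averaging (14) over Gaussian $v$ gives $\int e^{|u|^2/4}d\mu\le2^{d/2}$. Hence $\mu\{|u|^2\ge8d\}\le e^{-d}\le e^{-3\kappa}$. Integrate $g$, using $g\le1$ on these exceptional sets.

(b) First suppose that we are in setting I or that $|t|\le1$. Apply Lemma 4.1(ii) with $r_1=\min(1,\sqrt{c_1/2}/|t|)$ to any set of mass greater than $e^{-3\kappa}$. Put $t'=tr_*$, so that $t'^2\le c_1/2$.

We claim that $qt'^2\ge c_1/4$. Since $\kappa\le k$, we have $e^{-6\kappa/b}\ge1/2$, which proves the claim when $r_1=1$. Otherwise $qt'^2\ge qc_1r_1^{8k/b}/8$. If $|t|\le1$, then $r_1$ is bounded below. In setting I we have $r_1\ge\eta^4$, and therefore

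$$r_1^{8k/b}\ge e^{-32k\ell/b}\ge d^{-512\theta}\ge d^{-1/4}.$$

In both cases the claim follows from $q\ge\sqrt d$. This step determines the block length in setting I.

The selected vector satisfies (10) with $V=d/4$. In setting II the radii needed for this are allowed, because $r_*$ is bounded below when $|t|\le1$.

Let $p$ be the largest even integer not exceeding $\min(q,c_1/t'^2)$. Then $c_1/8\le pt'^2\le c_1$. For the selected probability $\mu'$, Lemma 3.1 gives

$$\mathbb E|\widehat{\mu'}(tX)|^q\le\mathbb E|\widehat{\mu'}(tX)|^p\le e^{-pt'^2d/16}\le e^{-c_1d/128}.$$

By (15), the set $\{g>e^{-c_1d/(128q)}\}$ has $\mu$-mass at most $e^{-3\kappa}$. This proves (b) in these cases.

It remains to treat $1\le|t|\le\pi\varsigma/h$ in setting II. Put $\tau=|t|/\varsigma$, and choose a positive integer $j\le\pi\varsigma/h$ with $j\tau\in[\pi/(2h),\pi/h]$. The function $|\phi_1|$ is continuous and $2\pi/h$-periodic, and it equals one only on $(2\pi/h)\mathbb Z$. Hence

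$$|\phi_1(y)|+|\phi_1(y+j\tau)|\le2-c\qquad(y\in\mathbb R).$$

A discrete Gaussian on $\mathbb Z$ of width $\varsigma\ge1$ has mass at least $c$ in common with its shift by $j$. Under that law, the mean of $|\phi_1(\tau n+y)|$ is therefore at most $1-c$, uniformly in $y$ and in the center. Since $\mathcal D$ is a product measure,

$$\mathbb E|\widehat\mu(tX)|^2\le\iint\prod_l|\phi_1(t(u_l-u_l'))|\,\mu(du)\mu(du')\le|\mu|e^{3\theta d}(1-c)^d\le|\mu|e^{-c'd}.$$

If $|\mu|\ge e^{-c'd/2}$, it follows that $\mathbb E|\widehat\mu(tX)|^q\le|\mu|^qe^{-c'd/2}$. Otherwise $|\widehat\mu|\le|\mu|\le e^{-3\kappa}$.

(c) Combine Lemma 4.1(ii) for $r_1=1$ with Lemma 3.2 and (15). ∎

**Corollary 4.3 (One-row integral).** *Let $0\le i<k$ and $D'=D-i$. There is a measure $\omega$ on $[1/2,1]$ such that every admissible $\mu=G_{0,1}m$ satisfies*

$$\sqrt{\frac{d-i}{2\pi}}\int_{|t|\le t_1}\|\widehat\mu(tX)\|_q\,dt\le\int r^{-D'}m(G_{0,r})\,\omega(dr)+e^{-2\kappa},$$

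*and*

$$\log|\omega|\le(1+C\theta)\frac k{2d}+C_\theta\frac\kappa d.$$

*Proof.* The additive errors in Proposition 4.2 contribute at most $\eta^{-4}e^{-3\kappa}\le e^{-2\kappa}$. Terms proportional to $|\mu|$ are represented by an atom of $\omega$ at $1$.

Suppose first that $\kappa\le k$. In range (a), the integral against $\mu$ is $m(G_{0,r})$ with $r=(1+t^2)^{-1/2}$. Put $d'=D'-122\kappa$. This range contributes to $\omega$ the mass

$$\sqrt{\frac{d-i}{2\pi}}\int_{qt^2\le c_1}e^{61\kappa t^2+C_0qdt^4}(1+t^2)^{-D'/2}\,dt\le\sqrt{\frac{d-i}{2\pi}}\int_{qt^2\le c_1}e^{-d't^2/2+2C_0qdt^4}\,dt.$$

Here $x=2C_0qdt^4\le dt^2/16$. Using $e^x\le1+xe^x$, we bound the mass by $\sqrt{(d-i)/d'}+Cq/d$. Since $d'=d-i-k-1-122\kappa$ and $q\le2\theta k$, this has the required size.

In settings I and II, the other frequencies contribute at most $\eta^{-4}e^{-c_2\ell/\theta^2}\le1/d$. This step determines $q$ in those settings. In setting III, parts (b) and (c) bound their contribution by

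$$\sqrt{d/q}\int_0^\infty\min\big(e^{-c_2},C\tau^{-\alpha^2/8}\big)^{d/q}d\tau\le C\sqrt{d/q}\;e^{-c_2d/q}\le Cq/d.$$

The case $\kappa>k$ occurs only in setting III. There, part (c) and the bound $|\widehat\mu|\le|\mu|$ give an atom of mass at most $C\theta^{-1}e^{6\kappa/b}$. Its logarithm is at most $C_\theta\kappa/d$. ∎

## 5 Successive slices and the block bound

Fix one of the measures $\nu_w$ in Theorem 1.1 and a product of cells $Q=Q_1\times\dots\times Q_k$. Let $\nu^{(i)}$ be the restriction of $\nu_w$ to the set on which $\langle X_j,s\rangle\in Q_j$ for all $j\le i$. Set $\nu^{(i)}=0$ if one of these rows is irregular. Define

$$F_i(z,r)=\frac{\beta_i\,\nu^{(i)}(G_{z,r})}{\Omega\rho^kr^{D-i}},\qquad \beta_i=\prod_{j=0}^{i-1}\frac{\sqrt{2\pi(d-j)}}\eta,\qquad F_i^*=\sup_{z,\ r>r_0}F_i(z,r).$$

By hypothesis $F_0^*\le1$. Each row should lower the exponent of $r$ by one. The next proposition says that this happens with very high probability.

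**Proposition 5.1 (Slices).** *With $\Delta=(1+C\theta)k/(2d)+C_\theta\kappa/d$,*

$$\mathbb P\{F_k^*>e^{\kappa+k\Delta}\}\le e^{2d\ell-q\kappa/2}.$$

*Proof.* **Small radii.** Put $\underline r=d^3\eta$ in setting II and $\underline r=\eta/d$ otherwise. We first check that

$$F_i(z,r)\le1\qquad(r_0<r\le\underline r). \tag{16}$$

We always have $F_i\le(\sqrt{2\pi d}\,r/\eta)^iF_0$, which proves (16) in settings I and III. In setting II, (7) gives $F_0\le(r/\rho)^k$, and hence $F_i\le(d^7\eta/\rho)^k\le1$.

**The mass of a cell.** Let $\mu$ be a finite measure on the support of $P$, and let $I$ be a cell. In setting II, Fourier inversion on the label lattice gives

$$\mu\{\langle X,s\rangle\in I\}\le\frac\eta{2\pi}\int_{|t|\le\pi/\eta}|\widehat\mu(tX)|\,dt.$$

In the other settings, majorize $\mathbf 1_I$ by the trapezoid that falls to zero at distance $\eta/d$ from $I$. Its Fourier transform is bounded by both $\eta(1+1/d)$ and $4d/(\eta t^2)$. Therefore

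$$\mu\{\langle X,s\rangle\in I\}\le\frac{\eta(1+1/d)}{2\pi}\int_{|t|\le\eta^{-3}}|\widehat\mu(tX)|\,dt+2d\eta^2|\mu|.$$

**Moments up to the first violation.** Put $\Theta_i=e^{\kappa+i\Delta}$. Let $\mathcal E_i$ be the event that $F_j^*\le\Theta_j$ for all $j\le i$, and let $\mathcal E_{-1}$ be the whole space. We prove by induction that

$$\big(\mathbb E\,\mathbf 1_{\mathcal E_{i-1}}F_i(z,r)^q\big)^{1/q}\le e^{i\Delta}\qquad(z\in\mathbb R^d,\ r_0<r\le3). \tag{17}$$

By (16), we may take $r>\underline r$. Condition on first $i$ rows that belong to $\mathcal E_i$. Let $m$ be the image of $\beta_i\nu^{(i)}/(\Theta_i\Omega\rho^kr^{D-i})$ under $s\mapsto(s-z)/r$. For every allowed $r'$,

$$m(G_{v,r'})=r'^{\,D-i}F_i(z+rv,rr')/\Theta_i\le r'^{\,D-i}.$$

In setting II, Lemma 2.3 also gives

$$G_{0,1}m\le\beta_ir^i(r/\rho)^k\,\mathcal D\le e^{3k\ell}\mathcal D\le e^{3\theta d}\mathcal D,\qquad\varsigma=Rr.$$

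Thus $G_{0,1}m$ is admissible.

Apply the cell bound to $G_{z,r}\nu^{(i)}$, rescale $t$, and use Minkowski's inequality and Corollary 4.3. With the norm taken over the next row only, we obtain

$$\|F_{i+1}(z,r)\|_q\le(1+1/d)\int F_i(z,rr')\,\omega(dr')+d^{-2}F_i(z,r)+2e^{-2\kappa}\Theta_i.$$

The measure $\omega$ is deterministic. A second use of Minkowski's inequality, now over the first $i$ rows, bounds the left side of (17) at index $i+1$ by

$$\big((1+1/d)|\omega|+d^{-2}+2e^{-\kappa}\big)e^{i\Delta}\le e^{(i+1)\Delta}.$$

The last step holds for suitable constants in $\Delta$.

**A net.** Take an $(\underline r/d)$-net of the unit ball, together with the radii $\underline r(1+1/d)^j\le3$ for $j\ge0$. There are at most $e^{2d\ell}/k$ resulting pairs.

If $F_i^*>\Theta_i$, then (5), (6), and (16) give a net pair with $F_i(z',r')>e^{-3}\Theta_i$. For a fixed pair, (17) bounds the probability that this occurs on $\mathcal E_{i-1}$ by $e^{-q(\kappa-3)}\le e^{-q\kappa/2}$. Sum over the pairs and over the first violating index. ∎

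*Proof of Theorem 1.1.* By (6) we may assume $|z|\le1$ and $r\le2$. Since $\nu\le P$, the range $r\le\rho$ follows from (7). Let $\rho<r\le2$.

Labels of regular rows lie in $[-d^2,d^2]$, so at most $e^{2d\ell}$ products $Q$ can occur. Let $\mathcal G$ be the event that $F_k^*\le\Theta_k$ for all these $Q$ and all $w$. Proposition 5.1 and the definition of $\kappa$ give $\mathbb P(\mathcal G^c)\le e^{-6d\ell}$. By (7), the event $\mathcal G^c$ contributes at most $e^{-6d\ell}\Omega r^{d-1}\le\Omega\rho^kr^D$ to $\nu(G_{z,r})$.

Now fix regular rows in $\mathcal G$, and put $\Xi=AA^{\mathsf T}+I_k$. Let $\nu_{w,Q}$ be the restriction of $\nu_w$ to $\{As\in Q\}$. For $s$ in this set and $y\in Q$, put

$$u=(s-z)/r,\qquad\widetilde y=(y-Az)/r,\qquad v=A^{\mathsf T}\Xi^{-1}\widetilde y.$$

Then $|v|^2\le\widetilde y^{\mathsf T}\Xi^{-1}\widetilde y$ and $|\widetilde y|\,|Au-\widetilde y|\le3d^3\eta/\rho^2\le1$. Expanding $|u-v|^2$ gives

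$$-\tfrac12|u|^2\le-\tfrac12|u-v|^2-\tfrac12\widetilde y^{\mathsf T}\Xi^{-1}\widetilde y+1.$$

Apply the slice bound at the center $z+rv$, and then average over $y\in Q$. This yields

$$\max_w\nu_{w,Q}(G_{z,r})\le\frac{e\,\Theta_k\Omega\rho^kr^{D-k}}{\beta_k\eta^k}\int_Qe^{-\widetilde y^{\mathsf T}\Xi^{-1}\widetilde y/2}\,dy.$$

Write $(d)_j=d(d-1)\cdots(d-j+1)$. The sum of these bounds over $Q$ is at most

$$e\,\Theta_k\,\Omega\rho^kr^D\big(\det\Xi/(d)_k\big)^{1/2}.$$

The Gram determinant of $j$ independent isotropic rows has mean $(d)_j$. Expanding in principal minors gives

$$\mathbb E\det\Xi=\sum_j\binom kj(d)_j\le(d)_k\Big(1+\frac1{d-k}\Big)^k\le e\,(d)_k.$$

Altogether, $\nu(G_{z,r})\le e^{3+\kappa+k\Delta}\,\Omega\rho^kr^D$. The logarithm of the scale thus grows by at most $\Delta+(\kappa+3)/k$. The last inequality in (8) finishes the proof. ∎

## 6 Backward iteration and the streaming bounds

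### 6.1 Learners that read cells

**Proposition 6.1.** *Work in any of the three settings, with $\eta\le\epsilon^2d^{-10}$. In settings I and II assume $\Gamma\le\theta^4$. Suppose a padded learner with $N$ states reads only the rows and the cells of their labels. If $d/2\le T\le4d^2$ and its success probability under $P$ is at least $\delta/2$, then*

$$2dL\le T\,(1+C\theta+C_\theta\Gamma).$$

*Proof.* Split the stream into $\lceil T/k\rceil$ blocks. Start the learner in state $w$ after block $j$, with signal $s$. Let $f_{j,w}(s)$ be the probability that all later rows are regular and that the output succeeds.

At the last boundary, $f_{j,w}P$ is dominated by an average of restrictions of $P$ to balls of radius $\epsilon$. By Lemma 2.3 it has scale $e^\theta\epsilon/\sqrt d$, which exceeds $d^3\sqrt\eta$. Moving back by one block is the operation in Theorem 1.1. Define $\rho$ by

$$\log(\rho\sqrt d)=\theta-L+\frac{T+k}{2d}(1+C\theta+C_\theta\Gamma).$$

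If $\rho\le1$, the theorem applies at every block, and each $f_{0,w}P$ has scale $\rho$. Some row is irregular with probability only $O(1/d)$. For some initial state, therefore,

$$\frac\delta4\le\int f_{0,w}\,dP=e^{d/2}\int f_{0,w}\,G_{0,1/\sqrt d}\,dP\le\eta^{-6}\sqrt d\,(\rho\sqrt d)^k.$$

Thus $\log(\rho\sqrt d)\ge-7\ell/k$. This inequality also holds if $\rho>1$. Table 1 gives $\ell/k\le2\Gamma/\theta$. Finally, use $k\le\theta d\le2\theta T$ and $T\ge d/2$ to absorb the additive terms. ∎

*Proof of Theorem 1.2.* We may assume $T\le2dL$. Then $T\le4d^2$, and Lemma 2.2 gives $T\ge d/2$. Use setting I with $\eta=2^{-10\Lambda}$. The truncated label is a function of the cell, and $\eta\le\epsilon^2d^{-10}$. Moreover,

$$\Gamma\le\frac{C(M+d\Lambda)\Lambda^3}{d^2\log^2d}\le Cc+o(1).$$

Apply Proposition 6.1, choosing first $\theta$ and then $c$ sufficiently small. ∎

*Proof of Theorem 1.3(i).* Again assume $T\le2dL$. The guarantee for every signal implies the hypothesis of Lemma 2.2. It also gives success probability at least $\delta$ under the lattice prior.

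Construct that prior with $R_0=2hd^{10}/\epsilon^2$. Then $\eta\le\epsilon^2d^{-10}$ and $\ell\le11\log(d/\epsilon)$, so $\Gamma\le Cc+o(1)$. Under this prior the exact label is a function of its cell. Proposition 6.1 applies in setting II, and we conclude as before. ∎

### 6.2 Exact labels with a continuous component

In setting III, digits of a label beyond order $M/d+\log d$ have no appreciable effect on success.

**Lemma 6.2 (Removing deep digits).** *Assume (2), and consider a padded learner with $N$ states and $T\le4d^2$. Put*

$$H=d^{3/\alpha}N^{40/(\alpha^2d)},\qquad\eta_1=\frac1{Hd^3}.$$

*Adding independent uniform noise on $[-\eta_1,\eta_1]$ to every label changes its success probability under $\sigma_d$ by $O(1/d)$.*

*Proof.* Add the noise at one index at a time. It suffices to bound each change by $O(d^{-3})$. At the index in question we may discard irregular rows. We may then set the transition probabilities $p(w'\mid w,X,y)$ to zero for $|y|>2d^2$.

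Let $\nu_{ww'}\le\sigma_d$ have as its density the product of two probabilities: that of reaching $w$ just before this index, and that of succeeding from $w'$ just after it. For a finite signed measure $\psi$ on $\mathbb R$, put

$$\mathcal J(\psi)=\sum_{w,w'}\mathbb E\,\mathbf 1_{\mathrm{reg}}\iint p(w'\mid w,X,\langle X,s\rangle+y)\,\psi(dy)\,\nu_{ww'}(ds).$$

A point mass gives a value in $[0,1]$, so $|\mathcal J(\psi)|$ is at most the total variation of $\psi$. We must bound $\mathcal J(\delta_0-\upsilon)$, where $\upsilon$ is the noise law.

Fix a Schwartz function $\chi$ with $0\le\widehat\chi\le1$ and $\widehat\chi=1$ on $[-1,1]$. Put $\chi_H(y)=H\chi(Hy)$. The measure $(\delta_0-\upsilon)*\chi_H$ has total variation $O(H\eta_1)=O(d^{-3})$.

The remainder $\psi=(\delta_0-\upsilon)*(\delta_0-\chi_H)$ satisfies $|\widehat\psi|\le2\cdot\mathbf 1_{\{|t|\ge H\}}$. Cauchy–Schwarz and Plancherel give

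$$|\mathcal J(\psi)|\le CdN^2\max_{w,w'}\Big(\int_{|t|\ge H}\mathbb E\,\mathbf 1_{\mathrm{reg}}|\widehat{\nu_{ww'}}(tX)|^2\,dt\Big)^{1/2}.$$

Condition on the marks and keep $n=\lceil\alpha d/2\rceil$ marked coordinates. Under $\sigma_d$, these coordinates have a density at most $d^{n/2}$, supported in $[-1,1]^n$ [6, (70)–(71)]. By (12), $\int_{-2}^2|\widetilde\phi_j(ty)|\,dy\le C|t|^{-\alpha/2}$. Expanding the square as in (9), we get

$$\mathbb E\,\mathbf 1_{\mathrm{reg}}|\widehat{\nu_{ww'}}(tX)|^2\le\big(C\sqrt d\,|t|^{-\alpha/2}\big)^n\le|t|^{-\alpha^2d/8}\qquad(|t|\ge H).$$

Hence $|\mathcal J(\psi)|\le CdN^2H^{-\alpha^2d/20}=Cd^{\,1-3\alpha d/20}$. ∎

*Proof of Theorem 1.3(ii).* We may assume $T\le2dL/(1+M/d^2)$. Lemma 2.2 then gives $L\le2M/d$ and $d/2\le T\le4d^2$.

Put $\eta=\eta_1\epsilon^2d^{-10}$. Consider the learner that reads the cell of each label, adds the noise of Lemma 6.2 to the left endpoint, and applies the original transition. Moving the label to that endpoint changes the law of the noisy label by at most $\eta/\eta_1$ in total variation. The new learner therefore succeeds with probability at least $\delta-o(1)$.

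Here $\ell\le C(M/d+\log d)$, so $\Gamma\le CM/d^2+o(1)$. Apply Proposition 6.1 in setting III, with $\theta$ small in terms of $\delta$. ∎

### 6.3 A matching learner

The following is the Kaczmarz iteration [5, 13], with a fixed step and rounding.

**Proposition 6.3.** *Assume (1), let $0<\epsilon\le1/10$, and let labels be exact or truncated to $\Lambda\ge\log_2(d/\epsilon)$ binary places. For large $d$, a learner with $O(d\log(d/\epsilon))$ bits succeeds on every unit signal with probability at least $2/3$, using*

$$T=\Big\lceil\frac{2d\log(4/\epsilon)}{1-K/d}\Big\rceil$$

*samples.*

*Proof.* Start from $z=0$. Given a row $X$ and a label $\widetilde Y$ within $\epsilon/d$ of the exact one, form $z+(\widetilde Y-\langle X,z\rangle)X/d$. Project the result onto $[-1,1]^d$ and round it to $(\epsilon/d^2)\mathbb Z^d$.

For fixed $v$, assumption (1) gives

$$\mathbb E\big|v-\langle X,v\rangle X/d\big|^2\le a^2|v|^2,\qquad a^2=1-\frac1d+\frac{K-1}{d^2}.$$

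The projection does not increase the distance to $s$. Truncation and rounding add at most $2\epsilon d^{-3/2}$ to the root-mean-square error at each step. The final root-mean-square error is therefore at most $a^T+5\epsilon/\sqrt d\le\epsilon/3$.

By Markov's inequality, $|z-s|\le\sin\epsilon$ with probability at least $2/3$. On that event the output $z/|z|$ succeeds. ∎
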